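\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\w}{\omega}
\newcommand{\uNe}{\underline{N}^{\epsilon}}
\newcommand{\oN}{\overline{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\capa}{Cap}

\title[Intrinsic complexity of stationary random fields]{The Intrinsic Complexity of Every Stationary Random Field:\\ From Spectral Measures to Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
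The intrinsic complexity of a random field is the number of Karhunen--Lo\`eve terms that reproduce it to a given relative tolerance. We determine this number for every stationary field with a continuous covariance, up to a factor that depends on the domain alone. The spectral measure, the correlation length and the tolerance are all arbitrary. The complexity is comparable to the least cost of a system of logarithmic poles whose potential suppresses the spectral measure. In one variable this becomes a majorizing measure formula that involves only masses of intervals, and an explicit formula follows for all isotropic fields in any dimension. As applications we obtain a contraction principle and scaling laws for fractal spectra, and we show that plane waves with uncorrelated amplitudes attain the intrinsic complexity up to a constant factor.
\end{abstract}
\maketitle

\section{Introduction}
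Let $a(x,\w)$ be a centered random field, with $\w$ in a probability space $\Omega$ and $x$ in a compact set $D\subset\R^d$ with nonempty interior. We take the field to be stationary, with unit variance and continuous covariance. By Bochner's theorem,
\begin{equation}\label{eq:cov}
C_a(x,y)=E\big[a(x,\cdot)\overline{a(y,\cdot)}\big]=\int_{\R^d}e^{i(x-y)\cdot\xi/\sigma}\,d\mu(\xi),
\end{equation}
where the probability measure $\mu$ is the spectral measure and $\sigma>0$ is the correlation length. Let $\uNe$ be the least number of products $\phi_n(x)X_n(\w)$ whose sum approximates $a$ with relative error $\epsilon$ in $L^2(D\times\Omega)$. The Karhunen--Lo\`eve (KL) expansion attains this minimum. Bryson, Zhao and Zhong \cite{BZZ} use $\uNe$ to measure the intrinsic complexity of the field, and they ask how it scales with $\sigma$ and $\epsilon$. They prove a lower bound of order $\sigma^{-d}$ for square integrable covariances, and upper bounds from smoothness by the method of \cite{ST}.

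Sharp answers are known when one parameter is fixed or when $\mu$ is special. Szeg\H{o} type theorems \cite{KMS} treat $\sigma\to0$ for a spectral density. Widom \cite{W1,W2} treats $\epsilon\to0$ for densities with regular decay. There are precise estimates for indicator densities \cite{LW,KL}, for densities of prescribed decay \cite{JAT}, and for clusters of atoms \cite{BDGY}. For a general $\mu$, the estimates known to us use the masses of frequency cells of size $\sigma$. These decide membership in Schatten classes (cf.\ \cite{Ro}) and give numerical ranks up to logarithmic factors \cite{KLMMS}. They cannot give the order of $\uNe$. If $\mu$ has compact support, moving the mass of each cell to one point of that cell keeps all these masses and produces a field of finite rank.

In this paper we find the order of $\uNe$ for all $\mu$, $\sigma$ and $\epsilon$. The result is easiest to state for $D=[-1,1]$. For a positive measure $\nu$ of total mass $\|\nu\|<\infty$, put
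\begin{equation}\label{eq:U}
U_\nu(\xi)=\int_0^\infty\Big(\nu[\xi-r,\xi+r]-1-\frac r\sigma\Big)_+\frac{dr}{r}.
\end{equation}
Then, with absolute constants in both directions,
\begin{equation}\label{eq:main}
\uNe\asymp\inf\Big\{\|\nu\|:\ \int e^{-U_\nu}\,d\mu\le\epsilon^2\Big\}.
\end{equation}
In form this resembles the majorizing measure theorem for suprema of Gaussian processes \cite{Ta}. In higher dimensions we prove a formula of the same kind, with a pluricomplex Green function in place of $U_\nu$. For isotropic fields the problem reduces to \eqref{eq:U} again, while an example shows that no purely metric formula can hold in general.

Section \ref{sec:form} sets up the notation. Section \ref{sec:general} proves the formula in every dimension. Section \ref{sec:explicit} contains \eqref{eq:main}, its dual, the isotropic formula and the examples. Section \ref{sec:waves} treats approximation by plane waves.

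\section{Mathematical Formulation}
\label{sec:form}
Fields may be complex valued, so $\mu$ need not be symmetric. All measures are finite and positive. The letters $c,C$ and the signs $\lesssim,\asymp$ refer to positive constants that depend only on $D$, unless we say otherwise.

Let $H=L^2(D,dx/|D|)$ and $e_\xi(x)=e^{ix\cdot\xi/\sigma}$. For any measure $\mu$ on $\R^d$ define
\[
T_\mu h=\int\langle h,e_\xi\rangle e_\xi\,d\mu(\xi),\qquad h\in H.
\]
Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ have sum $\|\mu\|$. For the measure in \eqref{eq:cov}, $T_\mu$ is the covariance operator of $a$, and the squared relative error of the $n$-term KL expansion is
\begin{equation}\label{eq:tau}
\tau_n(\mu)=\sum_{j>n}\lambda_j=\min_{\dim V\le n}\int\dist(e_\xi,V)^2\,d\mu(\xi).
\end{equation}

\begin{definition}
For $\|\mu\|=1$ and $0<\epsilon<1$, let $\uNe=\min\{n:\tau_n(\mu)\le\epsilon^2\}$.
\end{definition}

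\begin{definition}
For any $\mu$ and $\lambda>0$, let $\oN(\lambda)=\#\{j:\lambda_j>\lambda\}$, and let
\begin{equation}\label{eq:Delta}
\Delta(\mu)=\sum_j\min(1,\lambda_j)=\min_{n\ge0}\big(n+\tau_n(\mu)\big).
\end{equation}
\end{definition}

Apart from normalization, $\oN(\epsilon^2)$ is the second measure of complexity in \cite{BZZ}. The number $\Delta_\lambda=\Delta(\mu/\lambda)$ is within a factor $2$ of the effective dimension $\sum_j\lambda_j/(\lambda_j+\lambda)$, which governs the number of samples needed to recover a signal with spectral prior $\mu$ \cite{AKMMVZ}. It also determines $\uNe$ up to a constant change of $\epsilon$, since \eqref{eq:Delta} gives
\begin{equation}\label{eq:DeltaN}
\lambda\Delta_\lambda\le\epsilon^2\ \Rightarrow\ \uNe\le\Delta_\lambda,
\qquad
\lambda\Delta_\lambda\ge2\epsilon^2\ \Rightarrow\ \uNe\ge\Delta_\lambda/2 .
\end{equation}

Our definitions are unchanged when $\sigma$ and the frequency space are dilated together. \emph{We therefore take $\sigma=1$ in all proofs and in the rest of this section.} After a translation, $B(0,R_0)\subset D\subset B(0,R)$ for closed balls with $R_0>0$ and $R$ an integer. A \emph{cell} is a cube $j+[0,1)^d$ with $j\in\mathbb Z^d$.

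The functions $F(\zeta)=\langle e_\zeta,h\rangle$, $\zeta\in\C^d$, $h\in H$, form the Paley--Wiener space $PW(D)$ of $L^2$ functions with spectrum in $D$. We use the norm $\|F\|=\|h\|$, a constant multiple of the norm of $L^2(\R^d)$. The $\lambda_j$ are the eigenvalues of the form $\int|F|^2d\mu$ on $PW(D)$, and $\tau_n$ is the least trace of this form on a subspace of codimension at most $n$. We have
\begin{equation}\label{eq:PP}
|F(\zeta)|\le e^{R|\Ima\zeta|}\|F\|,\qquad
\sum_{\text{cells }Q}\sup_Q|F|^2\le C_0\|F\|^2 .
\end{equation}
The second bound is the Plancherel--P\'olya inequality. It follows by writing $F=F*\varphi$ with a Schwartz function $\varphi$. If $\Pi_V$ denotes the orthogonal projection onto $V\subset H$, it implies
\begin{equation}\label{eq:PP2}
\|T_\mu\|\le C_0\sup_Q\mu(Q),\qquad
\sum_Q\sup_{\xi\in Q}\|\Pi_Ve_\xi\|^2\le C_0\dim V .
\end{equation}
For a finite set $Y\subset\R^d$ we write
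\begin{equation}\label{eq:PY}
P_Y(\xi)=\dist\big(e_\xi,\operatorname{span}\{e_y\}_{y\in Y}\big)
=\max\{|F(\xi)|:\|F\|\le1,\ F|_Y=0\}\le 1 .
\end{equation}

\begin{remark}\label{re:rules}
Formula \eqref{eq:Delta} defines $\Delta(q)$ for any nonnegative form $q$ of finite trace. Intersecting subspaces gives $\Delta(q+q')\le\Delta(q)+\Delta(q')$. If $K$ is a bounded linear map and $q(F)\le q'(KF)$ for all $F$, the min-max principle gives $\Delta(q)\le\max(1,\|K\|^2)\Delta(q')$.
\end{remark}

\section{Intrinsic Complexity of a Stationary Random Field}
\label{sec:general}
\subsection{A General Formula and the Upper Bound}
Green functions with several poles entered the theory of widths through Zakharyuta's approach to Kolmogorov's problem on classes of analytic functions, which was completed by Nivoche \cite{Ni}; see also \cite{BN}. That theory is asymptotic, and the sets in it are fixed. We use functions of the same kind for estimates that are uniform in all the data.

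\begin{definition}
A \emph{system of poles} is a finite sum $Z=\sum_zm_z\delta_z$ over distinct points $z\in\R^d$, with positive integers $m_z$. Its \emph{cost} is $|Z|=\sum_zm_z^d$. Let $\mathcal U_Z$ be the set of plurisubharmonic functions $u$ on $\C^d$ (including $u\equiv-\infty$) such that
\[
u(\zeta)\le\frac{|\Ima\zeta|}{\sigma}\ \text{ on }\C^d,\qquad
u(\zeta)\le m_z\log|\zeta-z|+O(1)\ \text{ near each }z .
\]
The \emph{potential} of $Z$ is $G_Z(\xi)=-\sup_{u\in\mathcal U_Z}u(\xi)\in[0,\infty]$, for $\xi\in\R^d$.
\end{definition}

The potential increases with $Z$. With $\sigma=1$, the Schwarz lemma on the complex ball of radius $m_z$ about $z$ gives $u(\zeta)\le m_z\log(e|\zeta-z|/m_z)$ in that ball. Hence
\begin{equation}\label{eq:schwarz}
G_Z(\xi)\ge m_z\log\frac{m_z}{e|\xi-z|}.
\end{equation}
The same bound shows that the upper semicontinuous regularization of $\sup u$ belongs to $\mathcal U_Z$. So $G_Z$ is lower semicontinuous, and in particular Borel.

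\begin{theorem}\label{th:general}
There is an integer $C=C(D)$ such that, for every measure $\mu$ on $\R^d$ and every $\sigma>0$:
\begin{enumerate}
\item every system of poles $Z$ satisfies $\tau_{C|Z|}(\mu)\le\int e^{-G_Z}d\mu$;
\item for every $n\ge0$ there is a system $Z$ with $|Z|\le Cn$ and $\int e^{-G_Z}d\mu\le\tau_n(\mu)$.
\end{enumerate}
Consequently, for every field with covariance \eqref{eq:cov} and every $0<\epsilon<1$,
\[
\uNe\asymp\min\Big\{|Z|:\ \int e^{-G_Z}\,d\mu\le\epsilon^2\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of (1)]
Let $k\ge1$ be an integer. Suppose that $F$ is entire, that $|F|\le e^{k|\Ima\zeta|}$, and that $F$ vanishes to order at least $km_z$ at each $z$. Then $k^{-1}\log|F|\in\mathcal U_Z$, so
\begin{equation}\label{eq:vanish}
|F|\le e^{-kG_Z}\quad\text{on }\R^d .
\end{equation}
The vanishing amounts to at most $k^d|Z|$ linear conditions. Take $k=R$, and let $V$ be the span of the functions $x^\alpha e_z(x)$ with $|\alpha|<km_z$. By \eqref{eq:PP}, we may apply \eqref{eq:vanish} to $F(\zeta)=\langle e_\zeta,h\rangle$ for each unit vector $h\perp V$. Thus $\dist(e_\xi,V)\le e^{-G_Z(\xi)}$, and \eqref{eq:tau} gives the claim.
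\end{proof}

\subsection{The Lower Bound}
For part (2) we must turn an optimal subspace into a system of poles. We first replace the subspace by a span of plane waves. The lemma and its proof are the volume sampling argument of Guruswami and Sinop \cite{GS}.

\begin{lemma}\label{le:select}
For every $\mu$ and $n\ge1$ there is a set $Y$ of at most $2n$ points with $\int P_Y^2\,d\mu\le2\tau_n(\mu)$.
\end{lemma}
\begin{proof}
Put $s=2n$. If $T_\mu$ has rank at most $s$, choose a basis of its range among the $e_y$ with $y\in\supp\mu$. Otherwise let $S_j$ be the $j$-th elementary symmetric function of the eigenvalues, so that $S_s>0$. The Gram determinant $\Gamma$ of the vectors $e_{y_i}$ satisfies
\[
\int\Gamma(y_1,\dots,y_j)\,d\mu^{\otimes j}=j!\,S_j,\qquad \Gamma(Y,\xi)=\Gamma(Y)P_Y(\xi)^2 .
\]
If $Y$ is drawn from $\Gamma\,d\mu^{\otimes s}/(s!S_s)$, the mean of $\int P_Y^2d\mu$ is therefore $(s+1)S_{s+1}/S_s$. Among $s+1$ distinct indices at least $n+1$ exceed $n$. Hence $(n+1)S_{s+1}\le S_s\tau_n$, and the mean is at most $2\tau_n$.
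\end{proof}

A constant factor in the error is not harmless, because $\uNe$ can change by an arbitrarily large factor when $\epsilon$ is halved. The next lemma removes this loss.

\begin{lemma}\label{le:local}
For every $\mu$ and $n\ge1$ there are a union $A$ of at most $Cn$ cells and a set $Y$ of at most $2n$ points such that
\begin{equation}\label{eq:local}
\mu(A^c)+\frac12\int_AP_Y^2\,d\mu\le\tau_n(\mu).
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ attain the minimum in \eqref{eq:tau}. Put $p(\xi)=\|\Pi_Ve_\xi\|^2$, $p_Q=\sup_Qp$ and $M=\lceil2C_0n\rceil$. Then $\tau_n(\mu)=\int(1-p)\,d\mu$, and $\sum_Qp_Q\le M/2$ by \eqref{eq:PP2}. Let $A_1$ be the union of the cells with $p_Q>1/2$, of which there are at most $M$. Let $A_2$ be the union of $M$ cells of largest mass among the others, and let $A=A_1\cup A_2$.

Lemma \ref{le:select}, applied to $\mu|_{A_1}$, gives a set $Y$ with
\[
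\frac12\int_{A_1}P_Y^2\,d\mu\le\tau_n(\mu|_{A_1})\le\int_{A_1}(1-p)\,d\mu .
\]
For the cells outside $A_1$, the numbers $2p_Q$ lie in $[0,1]$ and have sum at most $M$. So $\sum_{Q\not\subset A_1}2p_Q\,\mu(Q)\le\mu(A_2)$, and
\[
\mu(A^c)+\frac12\int_{A_2}P_Y^2\,d\mu\le\mu(A_1^c)-\frac12\mu(A_2)\le\int_{A_1^c}(1-p)\,d\mu .
\]
Adding the two estimates gives \eqref{eq:local}.
\end{proof}

To compare $P_Y$ with a potential we quote the extension theorem of Ohsawa and Takegoshi.

\begin{proposition}[Theorem 1 of \cite{OT}, for a hyperplane]\label{pr:OT}
Let $\psi$ be plurisubharmonic on $\C^j$. Every holomorphic function $g_0$ on $\{\zeta_j=0\}$ with $\int|g_0|^2e^{-\psi}<\infty$ has an entire extension $g$ with
\[
\int_{\C^j}\frac{|g|^2e^{-\psi}}{(1+|\zeta_j|^2)^2}\le C\int_{\{\zeta_j=0\}}|g_0|^2e^{-\psi},
\]
where $C$ is absolute. For $j=1$ the last integral is the value at $0$.
\end{proposition}

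In the next proof, the use of a nonintegrable weight to force zeros goes back to Bombieri \cite{Bo}, and the use of extension from a point to bound an extremal function from below is Demailly's \cite{De}. What matters here is that the constants do not depend on the number or the position of the points.

\begin{lemma}\label{le:green}
There are an integer $k$ and a constant $C_1$, depending only on $D$, with the following property. If $Y\subset\R^d$ is finite and $Z=k\sum_{y\in Y}\delta_y$, then $e^{-G_Z}\le C_1P_Y^4$ on $\R^d$.
\end{lemma}
\begin{proof}
Choose $k\ge\max(4d,2d/R_0)$. Fix $\xi\in\R^d$ and $u\in\mathcal U_Z$ with $u(\xi)>-\infty$, and put $v=(d/k)u$. We extend the value $1$ from the point $\xi$, one coordinate at a time, using Proposition \ref{pr:OT} at step $j$ with the weight $2v+2\sum_{i<j}\log(1+|\zeta_i-\xi_i|^2)$. This gives an entire function $g$ with
\[
g(\xi)=1,\qquad
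\int_{\C^d}|g|^2e^{-2v}\prod_{i=1}^d(1+|\zeta_i-\xi_i|^2)^{-2}\le Ce^{-2v(\xi)} .
\]
Near $y\in Y$ the weight $e^{-2v}$ is at least a positive multiple of $|\zeta-y|^{-2d}$, which is not integrable. Hence $g|_Y=0$. Since $v\le R_0|\Ima\zeta|/2$, the mean value inequality on unit balls gives
\[
|g(\zeta)|\le Ce^{-v(\xi)}(1+|\zeta-\xi|)^{2d}e^{R_0|\Ima\zeta|/2}.
\]
By the Paley--Wiener--Schwartz theorem, $g$ has spectrum in $B(0,R_0/2)$. Fix a Schwartz function $\chi$ with spectrum in the same ball and $\chi(0)=1$. Then $F=g\,\chi(\cdot-\xi)$ belongs to $PW(D)$ and vanishes on $Y$. Moreover $F(\xi)=1$ and $\|F\|\le Ce^{-v(\xi)}$. So \eqref{eq:PY} gives $e^{v(\xi)}\le CP_Y(\xi)$. Finally $u(\xi)\le4v(\xi)$, because $u(\xi)\le0$ and $k\ge4d$. Taking the supremum over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general} (2)]
For $n=0$ take $Z=0$. For $n\ge1$ take $A$ and $Y$ from Lemma \ref{le:local}. By \eqref{eq:schwarz} there is an integer $m=m(D)\ge k$ such that a pole of order $m$ at the center of a cell makes $e^{-G_Z}\le1/(16C_1)$ on that cell. Let $Z$ have a pole of order $m$ at each point of $Y$ and at the center of each cell of $A$. Then $|Z|\le Cn$, and on $A$ we have
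\[
e^{-G_Z}\le\min\Big(C_1P_Y^4,\frac1{16C_1}\Big)\le\frac14P_Y^2 .
\]
It follows from \eqref{eq:local} that
\begin{equation}\label{eq:strong}
\mu(A^c)+2\int_Ae^{-G_Z}\,d\mu\le\tau_n(\mu).
\end{equation}
The left side is at least $\int e^{-G_Z}d\mu$.
\end{proof}

\begin{remark}\label{re:domain}
The potential does not involve $D$. Hence $\uNe$ and $\Delta(\mu)$ change by bounded factors when $D$ is replaced by another compact subset of $\R^d$ with nonempty interior.
\end{remark}

\subsection{Eigenvalues Above a Threshold}
The count $\oN$ reduces to $\Delta$, so each of our formulas also locates the individual eigenvalues, up to constant factors in size and in index.

\begin{proposition}\label{pr:count}
Let $\mu^\lambda$ be the restriction of $\mu$ to the set of $\xi$ for which $\mu\{\eta:|\eta-\xi|<\sigma\}>\lambda$. Then
\[
\oN(C\lambda)\le\Delta(\mu^\lambda/\lambda)\le C\,\oN(\lambda/C).
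\]
\end{proposition}
\begin{proof}
Dividing $\mu$ by $\lambda$, we may take $\lambda=1$. The measure $\mu-\mu^1$ gives mass at most $1$ to each set of diameter less than $1$. So $\|T_{\mu-\mu^1}\|\le C$ by \eqref{eq:PP2}, and Weyl's inequality gives the first bound.

Let $\xi_1,\dots,\xi_M$ be a maximal $2$-separated subset of the set that defines $\mu^1$. The open unit balls $B_i$ about these points are disjoint, and $\mu'=\sum_i\mu|_{B_i}/\mu(B_i)\le\mu$. We have $\tr T_{\mu'}=M$ and $\|T_{\mu'}\|\le C$. Each $B_i$ contains a set of diameter at most $1/R$ and of $\mu'$-mass at least $c$, and $|\langle e_\xi,e_\eta\rangle|\ge\cos1$ for $\xi,\eta$ in such a set. Therefore
\[
c_1M\le\iint|\langle e_\xi,e_\eta\rangle|^2d\mu'd\mu'=\tr T_{\mu'}^2\le C\,\oN(c_1/2)+\frac{c_1}2M ,
\]
which gives $M\le C\,\oN(c_1/2)$. This comparison of two traces follows \cite{BZZ}.

Now fix a Schwartz function $\varphi\ge0$ with compact spectrum and $\varphi\ge1$ on $B(0,2)$. The function $\chi=\sum_i\varphi(\cdot-\xi_i)$ is at least $1$ on $\supp\mu^1$. It is bounded by $C$, so $\int\chi^2\le CM$. For $F\in PW(D)$, the spectrum of $\chi F$ is covered by a fixed number $\kappa$ of translates $x_l+D$. Splitting it into disjoint pieces gives
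\[
\chi F=\sum_{l\le\kappa}e^{ix_l\cdot\xi}F_l,\qquad \sum_l\|F_l\|^2\le C\int|\chi F|^2d\xi,
\]
where $F_l\in PW(D)$ depends linearly on $F$. Require each $F_l$ to be orthogonal to the eigenfunctions of $\mu$ whose eigenvalues exceed $1$. These are at most $\kappa\oN(1)$ conditions, and under them
\[
\int|F|^2d\mu^1\le\int|\chi F|^2d\mu\le C\int|\chi F|^2d\xi .
\]
Any orthonormal family in $PW(D)$ has $\sum|F|^2\le1$ on $\R^d$. So the trace of the left side on this subspace is at most $CM$, and $\Delta(\mu^1)\le\kappa\oN(1)+CM$.
\end{proof}

\section{Explicit Formulas and Scaling Laws}
\label{sec:explicit}
\subsection{Fields of One Variable}
Let $D=[-1,1]$, so that $R=1$ and all constants are absolute. Jensen's formula bounds $G_Z$ from below in terms of the counting function of $Z$. In the other direction, distant poles could have a cumulative effect. We control it by starting from a nearby point where $P_Y$ is large and using a minimum modulus argument of the classical kind.

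\begin{lemma}\label{le:minmod}
Let $Y\subset\R$ be finite, $\xi\in\R$ and $r\ge1$. If $P_Y(\eta)\ge1/2$ at a real point $\eta$ with $|\eta-\xi|\le r$, then
\[
P_Y(\xi)\ge e^{-Cr}\prod_{y\in Y}\min\Big(1,\frac{|\xi-y|}{r}\Big).
\]
\end{lemma}
\begin{proof}
Take $F$ with $\|F\|\le1$, $F|_Y=0$ and $|F(\eta)|\ge1/2$. Let $W$ list the zeros of $F$ in the disc $|\zeta-\eta|<2r$, with multiplicity. Jensen's formula on the disc of radius $4r$ gives $\#W\le7r$. Put
\[
F_0(\zeta)=F(\zeta)\prod_{w\in W}\frac r{\zeta-w},\qquad
F_1(\zeta)=F_0(\zeta)\prod_{y\in Y,\ |y-\eta|<2r}\frac{\zeta-y}{r}.
\]
Both functions are entire and are bounded by $|F|$ where $|\zeta-\eta|\ge3r$. By the maximum principle they are bounded by $e^{3r}$ where $|\zeta-\eta|\le3r$. Hence $F_1\in PW(D)$, $\|F_1\|\le e^{Cr}$ and $F_1|_Y=0$.

The function $3r-\log|F_0|$ is harmonic and nonnegative for $|\zeta-\eta|<2r$. Its value at $\eta$ is at most $3r+(1+7r)\log2$. Harnack's inequality gives $|F_0(\xi)|\ge e^{-Cr}$. The lemma follows from $P_Y(\xi)\ge|F_1(\xi)|/\|F_1\|$.
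\end{proof}

\begin{theorem}\label{th:1d}
Let $U_\nu$ be defined by \eqref{eq:U}. For every measure $\mu$ on $\R$ and every $\sigma>0$:
\begin{enumerate}
\item every measure $\nu$ satisfies $\tau_{\lfloor3\|\nu\|\rfloor}(\mu)\le\int e^{-U_\nu}d\mu$;
\item for every $n\ge0$ there is $\nu$ with $\|\nu\|\le Cn$ and $\int e^{-U_\nu}d\mu\le\tau_n(\mu)$.
\end{enumerate}
In particular \eqref{eq:main} holds for all spectral measures, all $\sigma>0$ and all $0<\epsilon<1$.
\end{theorem}
\begin{proof}
(1) For each integer $1\le j<\|\nu\|$ let $z_j=\inf\{x:\nu(-\infty,x]\ge j\}$, and put $Z=\sum_j\delta_{z_j}$. Then $|Z|\le\|\nu\|$, and $Z(I)\ge\nu(I)-1$ for every closed interval $I$. We claim that $G_{3Z}\ge U_\nu$.

Fix $\xi$ with $U_\nu(\xi)>0$. Put $N(r)=Z[\xi-r,\xi+r]$ and $r_*=\sup\{r:N(r)\ge r\}$. Then $0<r_*<\infty$, $N(r_*)\ge r_*$, and $U_\nu(\xi)\le\int_0^{r_*}N(r)\,dr/r$. For $u\in\mathcal U_{3Z}$, Jensen's formula on the disc of radius $er_*$ gives
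\[
u(\xi)\le er_*-3\int_0^{er_*}N(r)\frac{dr}r\le(e-3)r_*-3\int_0^{r_*}N(r)\frac{dr}{r}\le-U_\nu(\xi).
\]
This proves the claim. Theorem \ref{th:general} (1), whose constant is $R^d=1$ here, now gives (1).

(2) For $n=0$ take $\nu=0$. For $n\ge1$ take $A$ and $Y$ from Lemma \ref{le:local}. By \eqref{eq:PP2}, the set $\{P_Y<1/2\}$ meets at most $Cn$ cells. Let $A'$ be the open $2$-neighborhood of the union of $A$ and these cells. Its length is at most $Cn$. Put
\[
\nu=3\sum_{y\in Y}\delta_y+K\,dx|_{A'},
\]
where $K$ is a large absolute constant.

Let $\xi\in A$ and $r=\dist(\xi,\R\setminus A')\ge2$. Lemma \ref{le:minmod} applies with this $r$. Let $N(t)$ count the points of $Y$ in $[\xi-t,\xi+t]$. Considering $N(t)=0$ and $N(t)\ge1$ separately, we find for $t\le r$ that
\[
\big(\nu[\xi-t,\xi+t]-1-t\big)_+\ge2N(t)+\big((2K-1)t-1\big)_+ .
\]
Integration against $dt/t$ gives
\[
U_\nu(\xi)\ge2\sum_{y\in Y}\log_+\frac r{|\xi-y|}+(K-1)r .
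\]
For $K$ large, Lemma \ref{le:minmod} yields $e^{-U_\nu}\le P_Y^2/2$ on $A$. Then \eqref{eq:local} gives (2).
\end{proof}

Bounds on very small eigenvalues usually come from analyticity. Theorem \ref{th:1d} shows that they nevertheless survive any Lipschitz deformation of the spectrum.

\begin{corollary}[Contraction principle]\label{co:lip}
Let $\gamma:\R\to\R$ be $L$-Lipschitz, with $L\ge1$. Then $\uNe(\gamma_*\mu)\le CL\,\uNe(\mu)$ for all spectral measures $\mu$ and all $\sigma$ and $\epsilon$.
\end{corollary}
\begin{proof}
Given $\nu$, put $\nu'=L\gamma_*\nu$. Then $\nu'[\gamma(\xi)-Lr,\gamma(\xi)+Lr]\ge L\nu[\xi-r,\xi+r]$. So $U_{\nu'}\circ\gamma\ge U_\nu$, and \eqref{eq:main} applies.
\end{proof}

\subsection{A Dual Formula}
A trial measure in \eqref{eq:main} certifies an upper bound. We now show that a single trial measure can also certify a lower bound of the right order for $\Delta$.

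\begin{definition}
For a measure $\mu$ on $\R$, let $\capa(\mu)=\sup\{\|\rho\|:\ 0\le\rho\le e^{-U_\rho}\mu\}$.
\end{definition}

\begin{lemma}\label{le:compare}
Any two measures on $\R$ satisfy $\rho\{U_\nu>U_\rho\}\le2\|\nu\|$.
\end{lemma}
\begin{proof}
If $U_\nu(\xi)>U_\rho(\xi)$, then $\nu(I)>\rho(I)$ for a closed interval $I$ centered at $\xi$, and hence for a slightly larger open interval. A compact set of such points is covered by finitely many of these open intervals, which can be chosen so that no point lies in more than two. Its $\rho$-mass is therefore at most $2\|\nu\|$.
\end{proof}

\begin{theorem}\label{th:dual}
For $D=[-1,1]$, every measure $\mu$ on $\R$ and every $\sigma>0$,
\[
\Delta(\mu)\asymp\inf_\nu\Big(\|\nu\|+\int e^{-U_\nu}d\mu\Big)\asymp\capa(\mu).
\]
\end{theorem}
\begin{proof}
Call the infimum $J$. Theorem \ref{th:1d} and \eqref{eq:Delta} give $\Delta(\mu)\asymp J$. If $\rho\le e^{-U_\rho}\mu$, then $\rho\{U_\nu\le U_\rho\}\le\int e^{-U_\nu}d\mu$ for every $\nu$. With Lemma \ref{le:compare} this gives $\capa(\mu)\le2J$.

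For the converse, let $U^\delta_\nu$ be the integral \eqref{eq:U} taken over $r\ge\delta>0$. Consider the map $g\mapsto\exp(-U^\delta_{g\mu})$ of the set $\{0\le g\le1\}\subset L^2(\mu)$ into itself. If $g_j\to g$ weakly, the masses of all intervals converge. Only $\delta\le r\le\|\mu\|$ contributes to the integral, so $U^\delta_{g_j\mu}\to U^\delta_{g\mu}$ pointwise, and the images converge in norm. The map is thus continuous and compact. By Schauder's theorem it has a fixed point $g_\delta$. Since $U^\delta\le U$, the choice $\nu=g_\delta\mu$ shows that $J\le2\|g_\delta\mu\|$.

Let $g_\delta\to g$ weakly along a sequence $\delta\to0$. Fatou's lemma gives $U_{g\mu}\le\liminf U^\delta_{g_\delta\mu}$. Hence $g\le\limsup g_\delta\le e^{-U_{g\mu}}$ almost everywhere, and $\capa(\mu)\ge\|g\mu\|\ge J/2$.
\end{proof}

\subsection{Isotropic Fields}
Now let $d\ge2$ and let $\mu$ be rotation invariant. This covers every continuous covariance on $\R^d$ that depends only on $|x-y|$. Let $m$ be the image of $\mu$ under $\xi\mapsto|\xi|$. For $r\ge0$ and integers $\ell\ge0$ put
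\[
w_\ell(r)=\Big(1+\frac r\sigma\Big)^{1-d}\min\Big(1,\frac r{\sigma\ell}\Big)^{\ell},
\]
where the last factor is $1$ for $\ell=0$.

\begin{theorem}\label{th:iso}
For every rotation invariant $\mu$ and every $\sigma>0$,
\[
\Delta(\mu)\asymp\sum_{\ell=0}^\infty(1+\ell)^{d-2}\capa(w_\ell\,m).
\]
\end{theorem}
\begin{proof}
By Remark \ref{re:domain} we may take $D$ to be the unit ball. Expand $F\in PW(D)$ in an orthonormal basis of spherical harmonics. The Fourier transform and multiplication by $1_D$ preserve each component, and both $\|F\|^2$ and $\int|F|^2d\mu$ are sums over the components. The radial factor of a harmonic $S$ of degree $\ell$ ranges over the space $E_\ell$ of entire functions $\phi$ of exponential type at most $1$ such that $\phi(r)/r^\ell$ is even and entire and
\[
\|\phi\|^2=\int_0^\infty|\phi|^2r^{d-1}dr<\infty .
\]
Indeed, necessity follows by restricting to a line and expanding at $0$. Sufficiency follows from the Paley--Wiener--Schwartz theorem, applied to $S(\zeta)\phi(r)/r^\ell$ with $r^2=\zeta\cdot\zeta$, because $|\Ima r|\le|\Ima\zeta|$.

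Let $b_\ell$ be the value of $\Delta$ for the form $\int|\phi|^2dm$ on $E_\ell$. Counting harmonics gives $\Delta(\mu)\asymp\sum_\ell(1+\ell)^{d-2}b_\ell$. The numbers $c_\ell=\capa(w_\ell m)$ do not increase with $\ell$. So it is enough to prove, for a fixed integer $K$, that
\begin{equation}\label{eq:bc}
b_\ell\lesssim c_{\lfloor\ell/11\rfloor},\qquad c_{K\ell}\lesssim b_\ell+b_{\ell+1}.
\end{equation}
We use Remarks \ref{re:rules} and \ref{re:domain} and Theorem \ref{th:dual}. Fix even functions $\chi_\pm$ with spectrum in $[-1/4,1/4]$ and $\chi_\pm(r)\asymp(1+|r|)^{\pm(d-1)/2}$ on $\R$. They are obtained by convolving these weights with an even, nonnegative, band-limited Schwartz function.

For the first bound let $\phi\in E_\ell$. Averaging the first inequality of \eqref{eq:PP} over spheres gives $\sup_\R|\phi|\lesssim\|\phi\|$, uniformly in $\ell$. Hence $\psi=\chi_+\phi$ lies in $PW([-2,2])$ with $\|\psi\|\lesssim\|\phi\|$, and $|\phi|^2\lesssim w_0|\psi|^2$ on $[0,\infty)$. This settles $\ell=0$. For $\ell\ge1$, the function $\psi$ vanishes to order $\ell$ at $0$. So the $\ell$-fold primitive of its Fourier transform is still supported in $[-2,2]$. Taking this primitive has norm at most $4^\ell/\ell!\le(11/\ell)^\ell$ on $L^2(-2,2)$. Therefore $\tilde\psi(r)=(\ell/(11r))^\ell\psi(r)$ lies in $PW([-2,2])$ with $\|\tilde\psi\|\le\|\psi\|$. Using $\tilde\psi$ for $r\le\ell/11$ and $\psi$ for larger $r$, we get
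\[
|\phi|^2\lesssim w_0\min(1,11r/\ell)^{2\ell}\big(|\psi|^2+|\tilde\psi|^2\big)
\le w_{\lfloor\ell/11\rfloor}\big(|\psi|^2+|\tilde\psi|^2\big).
\]
This proves the first bound in \eqref{eq:bc}.

For the second bound put $\theta_0=1$ and, for $\ell\ge1$,
\[
s(r)=1-\Big(\frac{\sin(r/(16\ell))}{r/(16\ell)}\Big)^2,\qquad
\theta_\ell=\sum_{j=\ell}^{2\ell}\binom{2\ell}{j}s^j(1-s)^{2\ell-j}.
\]
The function $\theta_\ell$ has spectrum in $[-1/4,1/4]$ and vanishes to order $2\ell$ at $0$. For real $r$ it is the probability of at least $\ell$ successes in $2\ell$ trials. Thus $s^\ell\le\theta_\ell\le1$, and $\theta_\ell\ge1/2$ where $s\ge1/2$. We have $s\ge1/2$ for $r\ge32\ell$, and $s\ge(r/(K\ell))^2$ for $0\le r\le32\ell$ if $K\ge4$ is large enough. Consequently $|\chi_-\theta_\ell|^2\gtrsim w_{K\ell}$ on $[0,\infty)$.

For $\psi\in PW([-1/2,1/2])$, split $\chi_-\theta_\ell\psi$ into its even and odd parts. One part, $\phi$, lies in $E_\ell$, and the other, $\tilde\phi$, lies in $E_{\ell+1}$. Both have norm at most $C\|\psi\|$, and $w_{K\ell}|\psi|^2\lesssim|\phi|^2+|\tilde\phi|^2$. This proves the second bound.
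\end{proof}

\begin{remark}
The measures $\mu/\lambda$ and $\mu^\lambda/\lambda$ are rotation invariant along with $\mu$. So Theorem \ref{th:iso} gives the effective dimension for every $\lambda$. Through \eqref{eq:DeltaN} and Proposition \ref{pr:count} it also gives $\uNe$ and $\oN(\lambda)$, with a constant change in $\epsilon$ and $\lambda$. No such change is needed in Theorems \ref{th:general} and \ref{th:1d}.
\end{remark}

\subsection{Examples}
We apply the formulas to three kinds of singular spectra.

{\bf Example 1: a fractal spectrum.} Let $d=1$ and $0<s<1$. Suppose that $\mu[\xi-r,\xi+r]\asymp\min(r,1)^s$ for $\xi\in\supp\mu$ and $r>0$, as for the natural measure on a self-similar Cantor set. In this example and the next, constants may also depend on $s$ and on the constants in this hypothesis. For $\sigma\le1$ and $t=\log(1/\epsilon)\ge1$ we claim that
\begin{equation}\label{eq:fractal}
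\uNe\asymp n_0:=
\begin{cases}
\sigma^{-s}\,t^{1-s},& t\sigma\le1,\\[2pt]
t/\log(et\sigma),& t\sigma\ge1.
\end{cases}
\end{equation}
In the first range the dimension of the spectrum sets the exponent of the correlation length, and its codimension sets the exponent of the number of digits.

To prove this, put $\Phi(n)=\int_0^\infty(n\min(r,1)^s-1-r/\sigma)_+\,dr/r$. Then $\Phi(cn)\le U_{n\mu}\le\Phi(Cn)$ on $\supp\mu$, and $\Phi(Kn)\ge K\Phi(n)$ for $K\ge1$. If $t\sigma\le1$, the substitution $r=t\sigma x$ gives
\[
\Phi(n_0)\le t/s,\qquad \Phi(3n_0)\ge t\int_{1/2}^1(2x-1)\frac{dx}x .
\]
If $t\sigma\ge1$, then $n_0\sigma\ge1$, and
\[
\Phi(n_0)\le n_0/s+n_0\log(n_0\sigma),\qquad \Phi(3n_0)\ge\tfrac12n_0\log(\tfrac32n_0\sigma).
\]
In both cases $\Phi(n_0)\lesssim t\lesssim\Phi(3n_0)$. So, for suitable $c$ and $C$,
\begin{equation}\label{eq:trial}
U_{cn_0\mu}\le t/2,\qquad U_{Cn_0\mu}\ge2t\qquad\text{on }\supp\mu .
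\end{equation}
The measure $Cn_0\mu$ is therefore admissible in \eqref{eq:main}. If $\|\nu\|\le cn_0/4$, Lemma \ref{le:compare} shows that $U_\nu\le t/2$ on a set of $\mu$-measure at least $1/2$, and $\nu$ is not admissible. This proves \eqref{eq:fractal}.

{\bf Example 2: a fractal family of spheres.} Let $d\ge2$, and let $\mu$ be isotropic with a radial law $m$ that is supported in $[1,2]$ and satisfies the hypothesis of Example 1. Take $\lambda=\sigma^{d-1+s}e^{-t}$ with $1\le t\le1/\sigma$. Using the two measures of \eqref{eq:trial} in Theorem \ref{th:dual} gives $\capa(\sigma^{-s}e^tm)\asymp\sigma^{-s}t^{1-s}$. On $[1,2]$ we have $w_\ell\le\sigma^{d-1}$ for all $\ell$, $w_\ell\asymp\sigma^{d-1}$ for $\ell\le1/\sigma$, and $w_\ell\le\sigma^{d-1}10^{-\ell}$ for $\ell\ge20/\sigma$. In the last range we bound the capacity by the total mass. Theorem \ref{th:iso} then gives the effective dimension
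\[
\Delta(\mu/\lambda)\asymp\sigma^{-(d-1+s)}\,t^{1-s}.
\]

{\bf Example 3: a broken line.} Let $D=[-1,1]^2$ and $\sigma=1$. Let $\mu_0$ be uniform on $[0,1]\times\{0\}$, and let $\mu_K$ be its image under $\xi\mapsto(\xi_1,\xi_2+\gamma(\xi_1))$. Here $\gamma$ is $1$-Lipschitz and consists of $K$ linear pieces on $[0,1]$ with distinct slopes. This map and its inverse are $2$-Lipschitz.

The uniform measure of mass $n$ on a fixed interval $I$ has potential $n\log n+O(n)$ on $I$. So, for fixed $I$ and $\beta>0$, Theorem \ref{th:dual} gives $\Delta(\beta e^t\,dx|_I)\asymp t/\log t$ for all large $t$, with absolute constants. In particular $\Delta(e^t\mu_0)\asymp t/\log t$.

For each $j\le K$, multiply the affine functions that define the other $K-1$ lines by a Schwartz function with spectrum in $[-1/2,1/2]^2$. We can arrange that the product $\chi_j$ does not vanish identically on the $j$-th segment. After rescaling, the map $(F_j)\mapsto\sum_j\chi_j(\xi)F_j(\xi_1)$ is a contraction from $PW([-1/2,1/2])^K$ to $PW(D)$. It pulls back $\int|F|^2d\mu_K$ to a direct sum of $K$ forms, and the $j$-th form dominates $\beta_j\int_{I_j}|F_j|^2dx$ for some $\beta_j>0$ and some interval $I_j$. Hence
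\[
\liminf_{t\to\infty}\frac{\Delta(e^t\mu_K)}{\Delta(e^t\mu_0)}\ge cK
\]
with $c$ absolute. So Corollary \ref{co:lip} fails for $d=2$. No quantity that is stable under bi-Lipschitz maps of the frequency space can describe the complexity of all fields in the plane.

\section{Approximation by Random Plane Waves}
\label{sec:waves}
A truncated KL expansion is in general not stationary, whereas a sum of plane waves with uncorrelated amplitudes always is. Choosing such a sum amounts to choosing a positive quadrature rule for $\mu$. In one variable, Beylkin and Monz\'on \cite{BM} construct quadratures for exponentials from eigenvectors of Toeplitz matrices. Kapralov et al.\ \cite{KLMMS} show that a positive semidefinite Toeplitz matrix has a nearly optimal low rank Toeplitz approximation, with logarithmic factors in the rank, an additive error and weights of either sign. The proof of Theorem \ref{th:general} shows that, in any dimension, keeping stationarity costs a constant factor in the number of terms and nothing in accuracy.

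We use two classical facts. Richter's theorem \cite{Ri} states that the integrals of $p$ real integrable functions against a positive measure are matched by a positive measure with at most $p$ atoms. The Powers--St{\o}rmer inequality \cite{PS} states that $\|S^{1/2}-T^{1/2}\|_{HS}^2\le\tr|S-T|$ for nonnegative trace class operators.

\begin{theorem}\label{th:waves}
Let $a$ have covariance \eqref{eq:cov}, and let $0<\epsilon<1$. There are $M\le C(D)\uNe$ frequencies $\xi_j\in\supp\mu$ and uncorrelated random variables $\alpha_j$ in the closed linear span of $a$ such that $\tilde a(x,\w)=\sum_{j\le M}\alpha_j(\w)e^{ix\cdot\xi_j/\sigma}$ satisfies
\[
\|a-\tilde a\|_{L^2(D\times\Omega)}\le\epsilon\|a\|_{L^2(D\times\Omega)},\qquad
\sup_{x,y\in D}|C_a(x,y)-C_{\tilde a}(x,y)|\le\epsilon^2 .
\]
\end{theorem}
\begin{proof}
Take $A$ and $Z$ from \eqref{eq:strong} with $n=\uNe$. Let $\mathcal B$ be the Banach space of entire functions with finite norm $\|F\|_{\mathcal B}=\sup|F(\zeta)|e^{-2R|\Ima\zeta|}$. Let $\mathcal L\subset\mathcal B^*$ be spanned by the derivatives of order less than $2Rm_z$ at the poles $z$, so that $\dim\mathcal L\le Cn$. By \eqref{eq:vanish} and the Hahn--Banach theorem, the evaluation $\delta_\xi$ at a real point satisfies $\dist(\delta_\xi,\mathcal L)\le e^{-G_Z(\xi)}$. The map $\xi\mapsto\delta_\xi$ is continuous and $\mathcal L$ is finite dimensional. So a nearest point $w(\xi)\in\mathcal L$ can be chosen as a bounded Borel function of $\xi$.

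By Richter's theorem there is a positive measure $\nu$, with at most $2\dim\mathcal L+1$ atoms $\xi_j\in A\cap\supp\mu$, that gives $w$ and $e^{-G_Z}$ the same integrals as $\mu|_A$ does. Writing $\delta_\xi=w(\xi)+(\delta_\xi-w(\xi))$ on $A$, we obtain
\[
\Big|\int F\,d(\mu-\nu)\Big|\le\Big(\mu(A^c)+2\int_Ae^{-G_Z}d\mu\Big)\|F\|_{\mathcal B}\le\epsilon^2\|F\|_{\mathcal B}.
\]
The choice $F(\zeta)=e^{i(x-y)\cdot\zeta}$ shows that the covariances defined by $\mu$ and $\nu$ differ by at most $\epsilon^2$ on $D\times D$. For a contraction $B$ on $H$, the function $F(\zeta)=\langle Be_\zeta,e_{\bar\zeta}\rangle$ has $\|F\|_{\mathcal B}\le1$ and $\int F\,d(\mu-\nu)=\tr B(T_\mu-T_\nu)$. Hence $\tr|T_\mu-T_\nu|\le\epsilon^2$, and so $\|T_\mu^{1/2}-T_\nu^{1/2}\|_{HS}\le\epsilon$.

Write the KL expansion as $a=\sum_lX_l\,T_\mu^{1/2}\phi_l$, with orthonormal random variables $X_l$ and orthonormal eigenfunctions $\phi_l$ for the positive eigenvalues. Put $\tilde a=\sum_lX_l\,T_\nu^{1/2}\phi_l$. Then $E\|a-\tilde a\|_H^2\le\epsilon^2$, while $E\|a\|_H^2=1$. The closed span of the $\phi_l$ contains $e_\xi$ for each $\xi\in\supp\mu$, so $\tilde a$ has covariance operator $T_\nu$. Its values lie in the span of the $e_{\xi_j}$, which are linearly independent. Therefore $\tilde a=\sum_j\alpha_je_{\xi_j}$ with $E[\alpha_j\overline{\alpha_l}]=\nu\{\xi_j\}\delta_{jl}$.
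\end{proof}

\begin{remark}
If $a$ is real, replacing $\nu$ by its symmetrization keeps both estimates, at most doubles $M$, and makes $\tilde a$ real. If $a$ is Gaussian, so is $\tilde a$.
\end{remark}

\end{document}
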